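# Choosing the Regularization Parameter by Shape: Laplace Inversion and Volatility Density Estimation With an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todorov and Tauchen (2012) proposed tuning their volatility density estimator by checking it for quasiconcavity. This article turns that idea into a general method and shows why a restriction of this kind is needed. We prove that if the $r$th derivative of a density changes sign at most $r$ times, then its smoothing bias is bounded by a functional of the smoothed density alone. For such densities, a rule that penalizes violations of the shape satisfies an $L_1$ oracle inequality in Laplace inversion and other deconvolution problems. The inequality holds for every realization of the noise, and the rule uses no information about the noise. We apply it to jump-diffusions with arbitrary leverage and exponential volatility tails. The estimator converges at polynomial rates without knowledge of the smoothness of the density, the roughness or memory of volatility, or the activity of jumps. For densities with $r$ derivatives the rate is minimax, up to a logarithm in the jump term. Without the shape restriction, such adaptation is impossible once the roughness index may fall below $1/4$ or the jump activity may exceed $3/2$. There are then pairs of models with identical laws of sampled prices for which a suitable bandwidth gives polynomial convergence in each, but no estimator is consistent in both.

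KEY WORDS: Adaptation; Bell-shaped densities; High-frequency data; Ill-posed problems; Oracle inequality; Stochastic volatility.

## 1. INTRODUCTION

A log-price observed at high frequency is usually modeled as an Itô semimartingale

$$dX_t=\alpha_t\,dt+\sqrt{V_t}\,dW_t+dJ_t, \tag{1}$$

with drift $\alpha$, Brownian motion $W$, jump part $J$, and latent spot variance $V$. The density $f$ of $V$ describes how much of the variability of prices is due to changing volatility. Recovering $f$ from sampled prices is ill-posed, so every estimator must decide how much to regularize.

Standard methods make this decision by comparing the estimates with the size of their noise. In (1), the noise includes biases caused by small jumps and by movements of $V$ between observations. Their size is unknown, and we show below that it is not identified. Todorov and Tauchen (2012), who estimate $f$ by inverting the realized Laplace transform, used a different device. They regularize as little as possible among the estimates with the fewest violations of quasiconcavity. Their support for this rule is a simulation study. Their theorem concerns a deterministic regularization parameter and gives a logarithmic rate.

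This article asks when shape can replace knowledge of the noise. We say that a density has *shape of order $r$* if its $r$th derivative changes sign at most $r$ times. Order one is quasiconcavity, and order two is the convex–concave–convex profile. The usual parametric volatility laws have shape of every order. We obtain three results.

1. For densities of shape order $r$, a rule based only on the estimated curves achieves, up to a constant factor, the best trade-off between the noise and an $r$th-order bias term. This holds for arbitrary noise (Theorem 1).
2. In (1), under moment conditions, the rule gives an estimator with polynomial rates that adapts to four unknown quantities at once. Its rate is optimal, up to a logarithm, for densities with $r$ derivatives (Theorems 2 and 3).
3. If the shape restriction is dropped, no estimator can adapt in this way (Theorem 4).

The idea is that a density with few sign changes in a derivative cannot hide fine oscillations behind a smooth coarse profile. Applied to the true density, this fact prevents oversmoothing, because the bias can be read from the coarse profile. Applied to the estimate, it makes undersmoothing harmless for as long as the estimate keeps its shape.

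We can compare these results with three lines of work. In inverse problems, Bakushinskii (1984) showed that no rule that ignores the noise level converges for all solutions and all noise. The quasi-optimality rule escapes this obstruction under conditions on the noise (Kindermann and Neubauer 2008) or in an average-case sense (Bauer and Reiß 2008). Minimum-distance fitting over a compact set also escapes it, but requires a choice of that set and of a norm in which the noise is small (Tikhonov and Arsenin 1977). Our criterion adds a shape penalty to a quasi-optimality term and needs none of these inputs.

In density estimation, Silverman (1981) linked bandwidths to the number of modes, and Birgé (1997) estimated unimodal densities from independent samples without a bandwidth. Schmidt-Hieber, Munk, and Dümbgen (2013) studied inference on shape in deconvolution. Our key inequality says that shape *implies* a property of the kind *assumed* as self-similarity by Giné and Nickl (2010) and as a polished tail by Szabó, van der Vaart, and van Zanten (2015). Theorem 4 has an analogue for contaminated independent samples in Liu and Gao (2019).

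For volatility, Van Es, Spreij, and Van Zanten (2003) and Comte and Genon-Catalot (2006) exclude jumps and leverage, and obtain logarithmic rates under finite smoothness. Li, Todorov, and Tauchen (2013) and Christensen, Thyrsgaard, and Veliyev (2019) estimate the distribution of volatility from local variance estimates, with prescribed tuning sequences. We use local estimates of the same kind as our input.

Section 2 contains the assumptions and results. Section 3 specializes them to two standard models, and Section 4 concludes. All proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 Setup and Definitions

Write $\|\cdot\|$ for the norm of $L_1(\mathbb R)$ and $\mathcal Fg(\omega)=\int e^{i\omega x}g(x)\,dx$. Fix a real even kernel $K$ such that $\mathcal FK$ is infinitely differentiable, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put $K_h(x)=K(x/h)/h$ and $\kappa=\|K\|$. The frequency cutoff $1/h$ plays the role of the parameter $R$ in Todorov and Tauchen (2012).

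A function $g$ has *at most $r$ sign changes* if $g(x)\prod_{j=1}^p(x-x_j)$ has one sign almost everywhere, for some $p\le r$ and some points $x_j$.

**Definition.** For $r\ge1$, $\mathcal S_r$ is the $L_1$ closure of the probability densities $g$ in the Sobolev space $W^{r,1}(\mathbb R)$ for which $g^{(r)}$ has at most $r$ sign changes.

Rolle's theorem gives $\mathcal S_{r+1}\subset\mathcal S_r$. The class $\mathcal S_1$ contains every unimodal density. The classes involve no numerical bound and contain discontinuous and unbounded densities. Densities of generalized gamma convolutions, including the Gamma, inverse-Gaussian, and lognormal densities, belong to every $\mathcal S_r$, because their Gaussian convolutions are bell-shaped (Kwaśnicki 2020).

For $0<s\le r$, we say that $f$ has *smoothness $s$ with constant $L$* if its $r$th differences satisfy $\|\Delta_t^rf\|\le Lt^s$ for all $t>0$.

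In the volatility problem, we observe $X_{i/n}$ for $i=0,\dots,nT$, with integers $n\ge3$ and $T\ge1$. We call the intervals $[j,j+1)$ days. The process $V\ge0$ is càdlàg and adapted. The process $J$ is the compensated sum of the jumps of size at most one plus the sum of the larger jumps, with jump compensator $\nu_t(dx)\,dt$.

**Assumption A.** For constants $\Lambda\ge1$, $H\in(0,1/2]$, $\beta\in[1,2)$, and $\tau\in[1,T]$:

A1. $\mathbb E\exp(V_t/\Lambda)\le2$ for all $t$.

A2. $\mathbb E\,\Xi_t^2\le\Lambda$ for all $t$, where $\Xi_t=|\alpha_t|+\int(|x|^\beta\wedge1)\,\nu_t(dx)$.

A3. $\mathbb E|V_t-V_{t'}|^2\le\Lambda|t-t'|^{2H}$ whenever $t$ and $t'$ are in the same day.

A4. $\operatorname{Var}\big(T^{-1}\int_0^Tg(V_t)\,dt\big)\le\Lambda\tau/T$ for all Borel $g$ with $|g(x)|\le1+x$.

We denote this class of models by $\mathcal P(H,\beta,\tau)$. The target $f$ is the density of $T^{-1}\int_0^T\mathbb P(V_t\in\cdot)\,dt$, which is the marginal density when $V$ is stationary.

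The dependence among $V$, $W$, and $J$ is unrestricted. A2 with $\beta=1$ covers jumps of finite variation. A3 allows volatility jumps, overnight moves, and rough volatility. In A4, $T/\tau$ is the effective sample size. By Davydov's inequality, one can take $\tau=1$ when the strong mixing coefficients are $O(t^{-1-\iota})$ for some $\iota>0$. Long memory corresponds to $\tau$ growing with $T$.

### 2.2 Choice of the Regularization Parameter

Everything rests on the following inequality.

**Proposition 1.** There is a constant $A\ge2$, depending only on $K$, such that for all $r\ge1$, $g\in\mathcal S_r$, and $h>0$,

$$\|g-K_h*g\|\le (Ah)^r\,\big\|(K_h*g)^{(r)}\big\|. \tag{2}$$

The left side depends only on frequencies above $1/h$, and the right side only on frequencies below $2/h$. No such bound holds for general densities.

Let $\mathcal H$ be a finite set of integer powers of two. A *regularization path* is a family of real integrable functions $(\hat f_h)_{h\in\mathcal H}$ with

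$$\mathcal F\hat f_h(\omega)=\mathcal FK(h\omega)\,\Phi(\omega) \tag{3}$$

for a single function $\Phi$. In applications, $\Phi$ is the unregularized estimate of $\mathcal Ff$. We assume nothing about its error.

Let $r(h)\ge1$ be integers that are nonincreasing in $h$. The main case is a constant $r$. We choose $\hat h$ to minimize

$$Q(h)=\inf_{g\in\mathcal S_{r(h)}}\|\hat f_h-g\|+h^{r(h)}\big\|\hat f_h^{(r(h))}\big\|,\qquad h\in\mathcal H. \tag{4}$$

The first term measures the size of the violations of shape, where Todorov and Tauchen count them. The second is a quasi-optimality term. Define

$$b_h=h^{r(h)}\big\|(K_h*f)^{(r(h))}\big\|,\qquad e_h=\|\hat f_h-K_h*f\|.$$

**Theorem 1.** There is a constant $C_0$, depending only on $K$, with the following property. If $f\in\mathcal S_{r(h)}$ for all $h\in\mathcal H$, then for every regularization path,

$$\|\hat f_{\hat h}-f\|\le\min_{h\in\mathcal H}\,C_0^{\,r(h)}\,(b_h+e_h). \tag{5}$$

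The inequality is deterministic, has no remainder, and does not deteriorate as the grid grows. For constant $r$, $b_h$ has the order of the usual bias of a kernel of order $r$. If $f$ has smoothness $s\le r$ with constant $L$, then

$$b_h\le C_rLh^s, \tag{6}$$

because $\omega^r\mathcal FK(\omega)/(e^{-i\omega}-1)^r$ is smooth with compact support, and so is the Fourier transform of an integrable function.

The rule also tolerates misspecification. For constant $r$ and an arbitrary density $f$, apply (5) to a nearby element of $\mathcal S_r$. This adds to the bound only a multiple of the distance from $f$ to $\mathcal S_r$.

Consider now the inversion of a real Laplace transform $\mathcal L(u)=\mathbb Ee^{-uV}$, and let $p$ be the density of $\log V$. The function $t\mapsto\mathcal L(e^{-t})$ is the distribution function of $\log V$ plus an independent Gumbel variable, whose characteristic function is $\Gamma(1-i\omega)$. Given data $\hat{\mathcal L}$, let $\Phi$ be the Fourier transform of the distributional derivative of $t\mapsto\hat{\mathcal L}(e^{-t})$, divided by $\Gamma(1-i\omega)$. Let $\hat p$ be the estimate selected by (4).

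**Corollary 1.** Suppose that $\int_0^\infty|\hat{\mathcal L}(u)-\mathcal L(u)|\,du/u\le\epsilon$. Let $\mathcal H=\{2^{-j}:0\le j\le j_0\}$, for any $j_0$ with $2^{j_0}\ge\log(1/\epsilon)$. As $\epsilon\to0$:

(a) If $r$ is constant and $p\in\mathcal S_r$ has smoothness $s\le r$, then $\|\hat p-p\|=O(\log^{-s}(1/\epsilon))$.

(b) If $p\in\mathcal S_r$ and $\|p^{(r)}\|\le(Lr)^r$ for all $r$, and $r(h)=\lceil c/h\rceil$ with $0<c\le1/(4LC_0)$, then $\|\hat p-p\|=O(\epsilon^a)$ for some $a>0$.

The rule does not use $\epsilon$, and $j_0$ can be arbitrarily large. Part (b) applies, for example, to Gamma and lognormal laws for $V$.

### 2.3 Adaptive Estimation of the Volatility Density

Because Theorem 1 accepts any path, we can supply one that uses the time ordering of returns and avoids the exponential noise amplification of Laplace inversion.

Fix a compactly supported $C^2$ function $\psi\ge0$ with $\psi(x)=x^2$ on $[-1,1]$. In the spirit of Mancini (2009), set

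$$Y_i=u^2\,\psi\big(\sqrt n\,(X_{i/n}-X_{(i-1)/n})/u\big),\qquad u=\log^2n.$$

We regard $Y$ as a step function on $[0,T)$ and write $\|Y\|_T^2=T^{-1}\int_0^TY_t^2\,dt$.

For each power of two $m\in[1,n]$, split every day into $m$ blocks at the times $\lfloor ln/m\rfloor/n$, $l=0,\dots,m$. Let $\Pi_m$ replace a function by its block averages. Following the comparison principle of Goldenshluger and Lepski (2011), choose $\hat m$ to minimize $D(m)+\operatorname{pen}(m)$, where

$$\operatorname{pen}(m)=\frac{4m}{n}\|Y\|_T^2,\qquad D(m)=\max_{m'\ge m}\big(\|\Pi_{m'}Y-\Pi_mY\|_T^2-\operatorname{pen}(m')\big)_+ .$$

The path is

$$\hat f_h(x)=\frac1T\int_0^TK_h\big(x-(\Pi_{\hat m}Y)_t\big)\,dt,\qquad h\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}. \tag{7}$$

Our estimator is $\hat f=\hat f_{\hat h}$, with $\hat h$ chosen by (4). Put

$$\delta_n=n^{-H/(2H+1)},\qquad\eta_n=n^{\beta/2-1}.$$

**Theorem 2.** Let Assumption A hold.

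(a) Let $r$ be constant. If $f\in\mathcal S_r$ has smoothness $s\le r$ with constant $L$, then

$$\mathbb E\|\hat f-f\|\le C\Big\{(\tau/T)^{\frac s{2s+1}}+\delta_n^{\frac{2s}{s+2}}+(\eta_n\log^2n)^{\frac s{s+1}}\Big\}, \tag{8}$$

where $C$ depends only on $K,\psi,r,s,L,\Lambda,H$, and $\beta$.

(b) Let $r(h)=\lceil\sqrt{\log(e/h)}\,\rceil$. If $f$ belongs to every $\mathcal S_r$ and has integrable derivatives of all orders, then for each $\iota\in(0,1)$,

$$\mathbb E\|\hat f-f\|\le C\big\{(\tau/T)^{1/2}+\delta_n^2+\eta_n\log^2n\big\}^{1-\iota},$$

where $C$ does not depend on $n$, $T$, or $\tau$.

The estimator uses none of $s,L,\Lambda,H,\beta,\tau$. There is no condition on the relative growth of $n$ and $T$.

### 2.4 Optimality and the Role of the Shape Restriction

Fix a density $f$ on $(0,\infty)$ with a finite exponential moment, and suppose that it is bounded away from zero on a bounded open interval $I$. Fix $\varepsilon>0$. Let $\mathcal N_s$ be the set of densities $f+\phi$ for which $\phi$ is supported in $I$ and has Hölder norm $\|\phi\|_{C^s}\le\varepsilon$. In this subsection, $\Lambda$ is sufficiently large in terms of $f$ and $I$, and $f_P$ denotes the volatility density of a model $P$. Set

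$$\rho_s(H,\beta,\tau)=(\tau/T)^{\frac s{2s+1}}+\delta_n^{\frac{2s}{s+2}}+\eta_n^{\frac s{s+1}}.$$

**Theorem 3.** For every $s>0$ there is $c>0$ such that, for all large $n$ and all $T$ and $\tau$,

$$\inf_{\tilde f}\ \sup_{P\in\mathcal P(H,\beta,\tau),\ f_P\in\mathcal N_s}\mathbb E_P\|\tilde f-f_P\|\ge c\,\rho_s(H,\beta,\tau).$$

The infimum is over all estimators, including those that know $s,H,\beta$, and $\tau$.

Suppose that $f\in W^{r,1}$, that $f^{(r)}$ has at most $r$ sign changes, and that $f^{(r)}>\varepsilon$ on $I$ or $f^{(r)}<-\varepsilon$ on $I$. Then $\mathcal N_r\subset\mathcal S_r$. Hence, for $s=r$, (8) is the minimax rate in the shape class near every such density, up to the logarithm in the last term. For $s<r$, (8) matches the lower bound for smoothness $s$ without a shape restriction. We do not claim that it is then optimal within $\mathcal S_r$.

Call a model *elementary* if it has no drift and no jumps, and $V$ is independent of $W$, constant within days, and iid across days. Let $\gamma=\min(H,1-\beta/2)$.

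**Theorem 4.** Suppose that $\gamma<1/4$, $f\in W^{1,1}$, and $T=T_n\ge n^{1/4}$.

(a) There are $a,c>0$ and, for all large $n$, a model $P_n\in\mathcal P(H,\beta,1)$ with density $f$ and an elementary model $P_n'$ with density $f_n$, such that:

- the observations have the same law under $P_n$ and $P_n'$;
- $\|f-f_n\|\ge c$;
- in each of the two models, the path (7) satisfies $\min_h\mathbb E_P\|\hat f_h-f_P\|=O(n^{-a})$.

(b) No sequence of estimators has both of the following properties:

- for each $s\in(0,1]$, its maximal risk over elementary models with density in $\mathcal N_s$ is $O(\rho_s(1/2,1,1))$;
- for some $a>0$, its maximal risk over models in $\mathcal P(H,\beta,1)$ with density exactly $f$ is $O(n^{-a})$.

In part (a), a good bandwidth exists in each model, but no estimator is consistent in both, however long the span. In part (b), adapting to smoothness in the simplest models forfeits every polynomial rate at a single fixed density, which may be a Gamma density. Thus Theorem 2(a) fails for every estimator if the condition $f\in\mathcal S_r$ is removed. The range $H<1/4$ includes the values near $0.1$ reported by Gatheral, Jaisson, and Rosenbaum (2018).

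## 3. EXAMPLES

The simulations of Todorov and Tauchen (2012) use a square-root diffusion with Gamma marginal law and an Ornstein–Uhlenbeck process with inverse-Gaussian marginal law, each with compound Poisson price jumps. Both satisfy Assumption A with $H=1/2$ and $\beta=\tau=1$, with or without leverage. The jump term in (8) is then negligible, and the risk is

$$O\big(T^{-s/(2s+1)}+n^{-s/(2s+4)}\big).$$

Here $s=r$ for the inverse-Gaussian law, and $s=\min(a,r)$ for the Gamma law with shape parameter $a$. The estimator therefore adapts to the behavior of the Gamma density at zero.

For the inverse-Gaussian law, quasiconcavity alone gives $T^{-1/3}+n^{-1/6}$, and shape of order two gives $T^{-2/5}+n^{-1/4}$. The single estimator of Theorem 2(b) gives $(n\wedge T)^{-1/2+\iota}$ for every $\iota>0$.

## 4. CONCLUSION

In volatility density estimation, the data do not determine the appropriate amount of regularization. A bound on the sign changes of one derivative supplies the missing information, and it does so in deconvolution problems with arbitrary noise.

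The results have limits. They concern the criterion (4), not the original count of violations. Assumption A1 is stronger than the moment conditions of Todorov and Tauchen (2012), and microstructure noise is excluded. The least favorable models depend on the sampling grid and are not strictly stationary in continuous time. The constants have not been optimized, and finite-sample performance remains to be studied.

## APPENDIX: PROOFS

Below, $C$ and $c$ are positive constants that may change from line to line and do not depend on $n,T,\tau$, or $h$. We use Bernstein's inequality: if $g\in L_1$ and $\mathcal Fg$ vanishes outside $[-2/h,2/h]$, then $\|g^{(r)}\|\le(2/h)^r\|g\|$.

### A.1 Proof of Proposition 1

The argument is a band-limited version of the interpolation behind the Chebyshev–Markov–Stieltjes inequalities (Karlin and Studden 1966).

Both sides of (2) are continuous in $g\in L_1$, and $\mathcal S_r$ is invariant under rescaling. We may therefore assume that $h=1$, that $g\in W^{r,1}$, and that $g^{(r)}(x)\prod_{j=1}^p(x-x_j)$ has one sign, with $p\le r$.

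*Step 1: Duality.* Let $G(x)=1_{\{x>0\}}-\int_{-\infty}^xK_2(y)\,dy$. This function is integrable, and we put $B=\max(1,\|G\|)$. For measurable $\chi$ with $|\chi|\le1$, define

$$v=G^{*r}*(\chi-K*\chi),$$

where $G^{*r}$ is the $r$-fold convolution. We have $(G*\varphi)'=\varphi-K_2*\varphi$ for bounded $\varphi$, and $K_2*K=K_2$. It follows that $v^{(j)}=G^{*(r-j)}*(\chi-K*\chi)$ for $j\le r$. Hence $\|v^{(j)}\|_\infty\le(1+\kappa)B^r$. Integration by parts gives

$$\Big|\int\chi\,(g-K*g)\Big|=\Big|\int v^{(r)}g\Big|=\Big|\int v\,g^{(r)}\Big|. \tag{A.1}$$

*Step 2: A bounded substitute for a linear factor.* Let $\operatorname{Si}(z)=\int_0^z(\sin t)/t\,dt$ and $S(x)=\operatorname{Si}(x/(2r))$. On the real line, $S$ has the sign of $x$ and $|S|\le2$. It is entire of exponential type $1/(2r)$.

The function $1/\operatorname{Si}(z)-1/z$ is analytic and bounded by 4 on $|\operatorname{Im}z|\le1/2$. To check this when $|\operatorname{Re}z|\ge1$, use $|\operatorname{Si}'(z)|\le\cosh(\operatorname{Im}z)$ to get $|\operatorname{Si}(z)|\ge\operatorname{Si}(1)-\sinh(1/2)>0.4$. When $|\operatorname{Re}z|\le1$, the power series gives $|\operatorname{Si}(z)-z|\le|z|^3/15$. By Cauchy's estimates,

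$$\frac1{S(x)}=\frac{2r}x+E(x),\qquad\|E^{(i)}\|_\infty\le4\,i!\,r^{-i}. \tag{A.2}$$

*Step 3: Division.* On $W^{m,\infty}(\mathbb R)$ use the norm

$$N_m(\varphi)=\sum_{i=0}^m\frac{(r/2)^i}{i!}\,\|\varphi^{(i)}\|_\infty .$$

It is submultiplicative by Leibniz's rule. Moreover, $N_m(E)\le8$ and $N_r(v)\le(1+\kappa)(B\sqrt e)^r$.

For a point $y$, the divided difference $(\varphi(x)-\varphi(y))/(x-y)$ equals $\int_0^1\varphi'(y+t(x-y))\,dt$. Its $i$th derivative is bounded by $\|\varphi^{(i+1)}\|_\infty/(i+1)$, so its $N_{m-1}$ norm is at most $(2/r)N_m(\varphi)$. By (A.2),

$$N_{m-1}\Big(\frac{\varphi-\varphi(y)}{S(\cdot-y)}\Big)\le(4+2\cdot8)\,N_m(\varphi)=20\,N_m(\varphi).$$

Set $v_0=v$ and $w_0=1$. For $1\le j\le p$, set

$$v_j=\frac{v_{j-1}-v_{j-1}(x_j)}{S(\cdot-x_j)},\qquad w_j=\prod_{i\le j}S(\cdot-x_i).$$

Since $p\le r$, we obtain $\|v_j\|_\infty\le20^jN_r(v)$ for all $j\le p$, and

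$$v=\sum_{j=0}^{p-1}v_j(x_{j+1})\,w_j+v_pw_p. \tag{A.3}$$

*Step 4: Use of the shape.* The product $w_pg^{(r)}$ has one sign. Therefore

$$\Big|\int v_pw_pg^{(r)}\Big|\le\|v_p\|_\infty\Big|\int w_pg^{(r)}\Big|.$$

Each $w_j$ is bounded by $2^j$ and has exponential type at most $1/2$. Thus $K*w_j=w_j$, and $|\int w_jg^{(r)}|\le2^j\|(K*g)^{(r)}\|$. Inserting (A.3) into (A.1) gives

$$\Big|\int\chi\,(g-K*g)\Big|\le(1+\kappa)(B\sqrt e)^r\sum_{j=0}^r40^j\,\|(K*g)^{(r)}\|.$$

Taking the supremum over $\chi$ proves (2) with $A=132(1+\kappa)B$. $\square$

### A.2 Proofs of Theorem 1 and Corollary 1

Fix $h\in\mathcal H$, and write $r=r(h)$ and $\hat r=r(\hat h)$. For $h'>h''$ in $\mathcal H$, (3) gives

$$K_{h'}*\hat f_{h''}=\hat f_{h'},\qquad K_{h'}*K_{h''}=K_{h'},\qquad e_{h'}\le\kappa e_{h''}. \tag{A.4}$$

Take $g=f$ in (4) and use (2) and Bernstein's inequality. This gives

$$Q(\hat h)\le Q(h)\le(e_h+A^rb_h)+(b_h+2^re_h)\le2A^r(b_h+e_h). \tag{A.5}$$

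*Case $\hat h\ge h$.* Here $\hat r\le r$ and $e_{\hat h}\le\kappa e_h$. Bernstein's inequality gives $b_{\hat h}\le Q(\hat h)+2^{\hat r}e_{\hat h}$. Applying (2) to $f$ at the scale $\hat h$, we get

$$\|\hat f_{\hat h}-f\|\le e_{\hat h}+A^{\hat r}b_{\hat h}\le\kappa e_h+A^r\big(Q(\hat h)+2^r\kappa e_h\big).$$

*Case $\hat h<h$.* Here $\hat r\ge r$. For any $q>Q(\hat h)$ there is $g\in\mathcal S_{\hat r}\subset\mathcal S_r$ with $\|g-\hat f_{\hat h}\|\le q$. By (A.4),

$$d:=\|K_h*(g-f)\|\le\kappa q+e_h .$$

Bernstein's inequality gives $h^r\|(K_h*g)^{(r)}\|\le b_h+2^rd$. Applying (2) to both $g$ and $f$ at the scale $h$, we get

$$\|\hat f_{\hat h}-f\|\le q+A^r(b_h+2^rd)+d+A^rb_h .$$

Now let $q\downarrow Q(\hat h)$.

In both cases, (A.5) bounds the error by $C_0^r(b_h+e_h)$, which proves Theorem 1.

For the corollary, $\hat f_h-K_h*p$ is the convolution of $t\mapsto(\hat{\mathcal L}-\mathcal L)(e^{-t})$ with the function whose Fourier transform is $-i\omega\,\mathcal FK(h\omega)/\Gamma(1-i\omega)$. We use the inequality

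$$\|g\|^2\le\pi\int(1+x^2)|g(x)|^2dx=\tfrac12\int\big(|\mathcal Fg|^2+|(\mathcal Fg)'|^2\big)\,d\omega. \tag{A.6}$$

Together with Stirling's formula, it gives $e_h\le Ce^{4/h}\epsilon$ for $h\le1$. Choose $1/h$ within a factor of two of $c'\log(1/\epsilon)$, where $c'$ is small. Part (a) then follows from (5) and (6).

In part (b), $h\le c$ implies $hr(h)\le2c$. Hence

$$C_0^{r(h)}b_h\le\kappa(2cLC_0)^{r(h)}\le\kappa2^{-c/h},\qquad C_0^{r(h)}e_h\le Ce^{C/h}\epsilon .$$

For $c'$ small enough, both are bounded by a multiple of a positive power of $\epsilon$. $\square$

### A.3 Proof of Theorem 2

We first show that, under Assumption A alone, the path (7) satisfies

$$\mathbb Ee_h\le C\Big\{\Big(\frac{\tau}{Th}\Big)^{1/2}+\frac{\delta_n^2}{h^2}+\frac{\bar\eta}{h}\Big\},\qquad\bar\eta=\eta_n\log^2n. \tag{A.7}$$

Since $e_h\le2\kappa$, we may assume that $\bar\eta\le h\le1$. Note that $n^{-1/2}\le\min(\delta_n^2,\eta_n)$.

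*Step 1: A single return.* Write $\mathbb E_{i-1}$ for conditional expectation at time $(i-1)/n$. With integrals taken over the $i$th sampling interval, put

$$\bar V_i=n\int V_t\,dt,\qquad\bar\Xi_i=\mathbb E_{i-1}\Big[n\int\Xi_t\,dt\Big],\qquad R_i=\mathbb E_{i-1}(Y_i-\bar V_i).$$

We claim that

$$\mathbb EY_i^4\le C,\qquad\mathbb ER_i^2\le C\bar\eta^2. \tag{A.8}$$

On this interval write $\xi_t=\sqrt n(X_t-X_{(i-1)/n})=\xi_t^c+\xi_t^o$, where $\xi^c$ is the Brownian integral. Split the jumps at size $n^{-1/2}$. Each of the following conditional quantities is at most $\eta_n\bar\Xi_i$:

- the second moment of the scaled compensated small jumps;
- the probability of a larger jump;
- the absolute mean of the scaled compensator of the jumps in $(n^{-1/2},1]$;
- the absolute mean of the scaled drift.

Therefore

$$\mathbb E_{i-1}\big[(\xi_t^o)^2\wedge1\big]\le C\eta_n\bar\Xi_i. \tag{A.9}$$

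At the end of the interval, $Y_i\le C(\xi^c)^2+Cu^2((\xi^o)^2\wedge1)$. The Burkholder–Davis–Gundy inequality, A1, and (A.9) give $\mathbb EY_i^4\le C+Cu^8\eta_n\le C$.

Let $\psi_n(x)=u^2\psi(x/u)$. Then $|\psi_n|\le Cu^2$, $|\psi_n'|\le Cu$, $|\psi_n''|\le C$, and $\psi_n''=2$ on $[-u,u]$. In addition,

$$|\psi_n(x+y)-\psi_n(x)-y\psi_n'(x)|\le C\min(y^2,u|y|)\le Cu|y|^\beta .$$

Apply Itô's formula to $\psi_n(\xi_t)$. The local martingale terms are square integrable, and $u\le C\sqrt n$, so

$$|R_i|\le Cu\eta_n\bar\Xi_i+C\,\mathbb E_{i-1}\Big[n\int V_t1_{\{|\xi_t|>u\}}dt\Big].$$

With $\lambda=4\Lambda\log n$, the last integrand is at most

$$V_t1_{\{V_t>\lambda\}}+\lambda1_{\{|\xi_t^c|>u/2\}}+4\lambda\big((\xi_t^o)^2\wedge1\big).$$

By A1, Jensen's inequality, and the exponential martingale inequality,

$$\mathbb P(|\xi_t^c|>u/2)\le\mathbb P(\bar V_i>\lambda)+2e^{-u^2/(8\lambda)}\le Cn^{-4}.$$

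Together with A1, this shows that the first two terms have $L_2(\mathbb P)$ norm $O(1/n)$. The third is controlled by (A.9). Since $\mathbb E\bar\Xi_i^2\le\Lambda$, (A.8) follows.

*Step 2: The block length.* The partitions are nested, and a block $B$ of the $m$th partition contains $k_B\in[n/(2m),2n/m]$ returns. Let $m_*$ be the largest power of two not exceeding $n^{1/(2H+1)}$. Let $V_t^*$ be the value of $V$ at the start of the $m_*$-block containing $t$.

Write $Y_i=Z_i+M_i$ with $Z_i=\mathbb E_{i-1}Y_i$. By A3, (A.8), and orthogonality of the $M_i$,

$$\mathbb E\|V-V^*\|_T^2+\mathbb E\|Z-V^*\|_T^2+\mathbb E\|\Pi_{m_*}Y-V^*\|_T^2\le C(\delta_n^2+\bar\eta^2). \tag{A.10}$$

Expanding the squares of the block sums gives

$$\|\Pi_mM\|_T^2\le\frac{2m}n\|M\|_T^2+|U_m|,\qquad U_m=\frac2{nT}\sum_B\frac1{k_B}\sum_{i<j,\ i,j\in B}M_iM_j .$$

Grouped by $j$, the terms of $U_m$ are martingale differences. The fourth-moment bound and Burkholder's inequality give $\mathbb EU_m^2\le Cm/(n^2T)$. Summing over powers of two, $\sum_m\mathbb E|U_m|\le Cn^{-1/2}$.

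Likewise, the inner product associated with $\|\cdot\|_T$ satisfies $\mathbb E|\langle M,Z\rangle_T|\le C(nT)^{-1/2}$. Also $\|M\|_T^2\le\|Y\|_T^2+2|\langle M,Z\rangle_T|$. For $m\ge m_*$, the orthogonal projection $\Pi_m-\Pi_{m_*}$ annihilates $V^*$. Hence

$$\begin{aligned}\|\Pi_mY-\Pi_{m_*}Y\|_T^2&\le2\|\Pi_mM\|_T^2+2\|Z-V^*\|_T^2\\&\le\operatorname{pen}(m)+8|\langle M,Z\rangle_T|+2|U_m|+2\|Z-V^*\|_T^2 .\end{aligned}$$

It follows that $\mathbb ED(m_*)\le C(\delta_n^2+\bar\eta^2)$. Moreover, $\mathbb E\operatorname{pen}(m_*)\le C\delta_n^2$.

By the definition of $D$, the quantity $\|\Pi_{\hat m}Y-\Pi_{m_*}Y\|_T^2$ is at most $D(m_*)+\operatorname{pen}(\hat m)$ if $\hat m\ge m_*$, and at most $D(\hat m)+\operatorname{pen}(m_*)$ otherwise. By the choice of $\hat m$, both bounds are at most $2D(m_*)+2\operatorname{pen}(m_*)$. Thus

$$\mathbb E\|\Pi_{\hat m}Y-\Pi_{m_*}Y\|_T^2\le C(\delta_n^2+\bar\eta^2). \tag{A.11}$$

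*Step 3: Smoothing.* For a function $y$ on $[0,T)$, put $F[y](x)=T^{-1}\int_0^TK_h(x-y_t)\,dt$. Taylor's formula gives

$$\Big\|F[y]-F[z]+\frac1T\int_0^TK_h'(\cdot-z_t)(y_t-z_t)\,dt\Big\|\le\frac C{h^2}\|y-z\|_T^2. \tag{A.12}$$

First take $y$ and $z$ to be the finer and the coarser of $\Pi_{\hat m}Y$ and $\Pi_{m_*}Y$. The linear term vanishes on each coarse block. By (A.11),

$$\mathbb E\|\hat f_h-F[\Pi_{m_*}Y]\|\le C(\delta_n^2+\bar\eta^2)/h^2 .$$

Next take $z=V^*$, with $y=\Pi_{m_*}Y$ and then with $y=V$, and subtract. By (A.10), up to a remainder of the same order, $F[V]-F[\Pi_{m_*}Y]$ equals

$$\frac1{nT}\sum_iK_h'\big(\cdot-V^*_{(i-1)/n}\big)(Y_i-\bar V_i).$$

The terms $R_i$ contribute at most $C\bar\eta/h$ to its expected norm. The terms $Y_i-\bar V_i-R_i$ are martingale differences with bounded fourth moments. By the first inequality in (A.6), they contribute at most $C(nT)^{-1/2}h^{-3/2}\le C\delta_n^2/h^2$.

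Finally, $F[V]-K_h*f$ has Fourier transform

$$\mathcal FK(h\omega)\Big(\frac1T\int_0^Te^{i\omega V_t}dt-\mathcal Ff(\omega)\Big).$$

By A4, the second factor and its derivative have mean square at most $2\Lambda\tau/T$. By (A.6), $\mathbb E\|F[V]-K_h*f\|\le C(\tau/(Th))^{1/2}$. Since $\bar\eta^2/h^2\le\bar\eta/h$, this proves (A.7).

*Step 4: Conclusion.* We always have $\|\hat f-f\|\le1+\kappa$, so we may assume that each term in the asserted bounds is at most one. For part (a), combine (5), (6), and (A.7) at a grid point within a factor of two of

$$\max\big\{(\tau/T)^{1/(2s+1)},\ \delta_n^{2/(s+2)},\ \bar\eta^{1/(s+1)}\big\}.$$

For part (b), fix an integer $s\ge3/\iota$ and put $\epsilon=(\tau/T)^{1/2}+\delta_n^2+\bar\eta$. We may assume that $\epsilon$ is small. For small $h$ we have $r(h)\ge s$ and $(2C_0)^{r(h)}\le1/h$. Bernstein's inequality gives $b_h\le2^{r(h)}\kappa h^s\|f^{(s)}\|$. The risk is therefore at most $Ch^{-1}(h^s+\epsilon h^{-2})$. Taking $h\asymp\epsilon^{1/s}$ gives $C\epsilon^{1-3/s}$. $\square$

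### A.4 Models With Identical Sampled Prices

A *mechanism* is a solution $(X,V)$ of (1) over one day that satisfies A2 and A3 with constants independent of $n$. Its *multiplier* is the value of $V$ at an independent, uniformly distributed time of day. The *plain* mechanism is $V=1$, $X=W$.

We construct three pairs of mechanisms. Within each pair, the $n$ returns have the same joint law. For some $q\in\{1,2\}$ and $\ell=\ell_n\to0$, the multipliers $M$ and $M'$ of the first and second mechanism satisfy

$$\begin{gathered}|M-1|,\ |M'-1|\le C\ell,\qquad\big|\mathbb E(M'-1)^q-\mathbb E(M-1)^q\big|\ge c\ell^q,\\ \mathbb EM=\mathbb EM'\quad\text{if }q=2.\end{gathered} \tag{A.13}$$

*Pair R (roughness): $q=2$, $\ell=n^{-H}/2$.* The first mechanism has $V_t=1+\ell\cos(2\pi nt)$ and no drift or jumps. It satisfies A3, and $V$ integrates to $1/n$ over every sampling interval. The second mechanism is plain.

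*Pair J (jumps): $q=1$, $\ell=\eta_n/4$.* The second mechanism is again plain. The first has $V=1-\ell$ and restores the missing variance through jumps. The order of $\ell$ is familiar from Jacod and Reiß (2014). Discontinuous martingales with Gaussian marginals appear in Madan and Yor (2002).

Rescale a sampling interval to $[0,1]$, multiplying returns by $\sqrt n$. Let $\varphi_v$ be the $N(0,v)$ density. Draw $\sigma$ uniformly from $[1/2,1]$, and put $v=(1-\ell)\sigma$ and $x=\sqrt{1-\ell}\,W_\sigma$. At time $\sigma$, let the process jump with probability

$$p_v(x)=\big(1-\varphi_{v+\ell}(x)/\varphi_v(x)\big)_+\le\ell/(2v)\le4\ell/3 .$$

Let $\pi_v$ be the probability density proportional to $(\varphi_{v+\ell}-\varphi_v)_+$, and put $m_v=\int|y|\pi_v(y)\,dy$. The destination of the jump has density

$$\pi_v(y)\big(1+x\operatorname{sgn}(y)/m_v\big).$$

This is a probability density with mean $x$, because $\pi_v$ is symmetric and $|x|\le|y|$ whenever $p_v(x)\pi_v(y)>0$. Its second moment is bounded, because $\int y^2|\varphi_{v+\ell}-\varphi_v|\le C\ell$ and $\|\varphi_{v+\ell}-\varphi_v\|\ge c\ell$.

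By symmetry in $x$, the position just after $\sigma$ has conditional density

$$\min(\varphi_v,\varphi_{v+\ell})+(\varphi_{v+\ell}-\varphi_v)_+=\varphi_{v+\ell}.$$

Adding the remaining Brownian increment gives exactly $N(0,1)$ at time one.

Use the filtration generated by $W$ and the realized jump. Given $W$, the jump time has an adapted density bounded by $8\ell/3$, with total mass at most $1/3$. Hence $W$ remains a Brownian motion, and the jump intensity is at most $4\ell$. Repeat the construction independently on all intervals. In the original units,

$$\int|x|^\beta\nu_t(dx)\le Cn\ell\,n^{-\beta/2}\le C.$$

Since the jumps have mean zero, $|\alpha_t|\le\int x^2\nu_t(dx)\le C$. Thus A2 holds.

*Pair L (leverage): $q=2$, $\ell\asymp\delta_n$.* Let $k=\lfloor n^{2H/(2H+1)}\rfloor$ and $\ell=c_0/\sqrt k$, where $c_0$ is a small absolute constant. Divide the day into $\lfloor n/k\rfloor$ independent blocks of $k$ returns, and set $V=1$ in the remaining time. Neither mechanism has drift or jumps.

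Within a block, measure time $t\in[0,k]$ in sampling intervals and multiply returns by $\sqrt n$. Put $\chi(t)=\sin(\pi t/k)$ and $\chi_i=\int_{i-1}^i\chi$.

In the first mechanism, $V_t=1+\ell\varsigma\chi(t)$, where $\varsigma$ is a fair random sign independent of $W$. Let $m_i$ be the conditional mean of $\varsigma$ given the first $i$ returns. Given its predecessors, return $i$ is a mixture of $N(0,1\pm\ell\chi_i)$ with weights $(1\pm m_{i-1})/2$.

The second mechanism reproduces these conditional laws by a mixture diffusion, as in Brigo and Mercurio (2002). Choose uniformly bounded and uniformly Lipschitz functions $\varrho_i$ on $[0,1]$ with

$$\varrho_i=0\text{ on }[0,1/2],\qquad\int_0^1\varrho_i=\chi_i,\qquad\varrho_i(1)=\chi(i).$$

On interval $i$, compute $m=m_{i-1}$ from the past returns. For $\theta\in[0,1]$, define

$$v_\pm(\theta)=1+\ell m\chi(i-1+\theta)+\ell(\pm1-m)\varrho_i(\theta).$$

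These functions lie in $[1/2,3/2]$ and integrate to $1\pm\ell\chi_i$. If $\varsigma'$ is a sign with mean $m$, independent of a Brownian motion $W'$, then $Z_\theta=\int_0^\theta\sqrt{v_{\varsigma'}}\,dW'$ has the required law at $\theta=1$. With $w_\pm(\theta)=\int_0^\theta v_\pm$, Bayes' formula gives

$$\mu(\theta,x):=\mathbb E(\varsigma'\mid Z_\theta=x)=\tanh\big(\operatorname{artanh}m+a_0(\theta)+a_1(\theta)x^2\big),$$

where $a_0=\frac14\log(w_-/w_+)$ and $a_1=\frac14(1/w_--1/w_+)$. Both functions vanish on $[0,1/2]$ and have Lipschitz constant at most $C\ell$.

Now let the scaled return solve $d\xi_\theta=\sqrt{V}\,dW_\theta$, $\xi_0=0$, with

$$V_{i-1+\theta}=1+\ell m\chi(i-1+\theta)+\ell\varrho_i(\theta)\big(\mu(\theta,\xi_\theta)-m\big). \tag{A.14}$$

The right side is $\mathbb E(v_{\varsigma'}(\theta)\mid Z_\theta=x)$ evaluated at $x=\xi_\theta$. Gyöngy (1986, theorem 4.6) shows that replacing a bounded, uniformly positive variance rate by this conditional expectation yields an equation with a weak solution having the same one-dimensional marginals. Our coefficient is bounded and locally Lipschitz in $x$, so the solution is strong and unique in law. Hence $\xi_\theta$ has the law of $Z_\theta$. By induction on $i$, the two mechanisms have the same joint law of returns.

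It remains to check A3 and (A.13). Since $\mu(1,\xi_1)=m_i$, the process (A.14) is continuous and equals $1+\ell\chi(i)m_i$ at integer times. Write $\|\cdot\|_2$ for the $L_2(\mathbb P)$ norm. The formula for $\mu$ gives

$$\|\mu(\theta,\xi_\theta)-\mu(\theta',\xi_{\theta'})\|_2\le C\ell|\theta-\theta'|^{1/2}.$$

The sequence $(m_i)$ is a martingale starting at zero, so $\|m_i-m_j\|_2\le C\ell|i-j|^{1/2}$. In both mechanisms, within a block,

$$\|V_t-V_{t'}\|_2\le C\ell(|t-t'|/k)^{1/2}\le C\ell(|t-t'|/k)^H\le C(|t-t'|/n)^H .$$

Since $V=1$ at the ends of the blocks, A3 follows.

Both multipliers have mean one. The blocks cover at least half of the day, so $\mathbb E(M-1)^2\ge\ell^2/4$. On the other hand, $\mathbb E(M'-1)^2\le C\ell^4k=Cc_0^2\ell^2$. For small $c_0$, (A.13) holds.

**Lemma A.1.** Let $f$ and $I$ be as in Section 2.4, and take one of the three pairs. There is $c_1>0$ such that the following holds for large $n$. Whenever $0<\zeta\le c_1$ and $\ell/c_1\le h\le c_1$, there are $P,P'\in\mathcal P(H,\beta,1)$ with the same law of observations for every $T$, and with densities $f$ and $f+\phi$. The function $\phi$ is supported in $I$, and

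$$\|\phi\|\ge c\,\zeta(\ell/h)^q,\qquad\|\phi^{(j)}\|_\infty\le C_j\,\zeta(\ell/h)^qh^{-j}\quad(j\ge0). \tag{A.15}$$

For pairs R and J, the model $P'$ is elementary.

*Proof.* Fix a nonzero smooth function $w_0\ge0$ with compact support in $I$. Set

$$w(x)=\zeta w_0(x)\big(1+\cos(x/h)\big),\qquad\Psi(x,z)=w(x/z)/z .$$

For small $c_1$ and large $n$, the function $f_0(x)=f(x)-\mathbb E\Psi(x,M)$ is nonnegative, and it has integral $1-\int w$.

Generate the days independently. With probability $\int w$, draw a level $U$ with density proportional to $w$, and run the first mechanism scaled to $(\sqrt U X,UV)$. Otherwise, draw $U$ with density proportional to $f_0$ and run the plain mechanism, scaled in the same way. This defines $P$. Define $P'$ by using the second mechanism in place of the first.

The observations have the same law under $P$ and $P'$. Mechanisms other than the plain one occur only at levels in $I$, and the days are independent. Hence Assumption A holds with $\tau=1$ for large $\Lambda$. The densities are $f$ and $f+\phi$, where

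$$\phi(x)=\mathbb E\Psi(x,M')-\mathbb E\Psi(x,M).$$

For $z\in[1/2,3/2]$ we have $|\partial_x^j\partial_z^i\Psi|\le C_{ij}\zeta h^{-i-j}$. Expand $\partial_x^j\Psi$ about $z=1$ to order $q-1$. By (A.13), the polynomial terms cancel, which gives the upper bounds in (A.15).

Expanding to order $q$, and writing $\Delta=\mathbb E(M'-1)^q-\mathbb E(M-1)^q$, gives

$$\phi(x)=\frac{\zeta\Delta}{q!\,h^q}(-x)^qw_0(x)\cos^{(q)}(x/h)+O\Big(\zeta(\ell/h)^q\,(h+\ell/h)\Big).$$

The leading term has $L_1$ norm at least $c\zeta(\ell/h)^q$. For small $c_1$ it dominates the remainder. $\square$

### A.5 Proofs of Theorems 3 and 4

If $P$ and $P'$ give the same law of observations, the triangle inequality shows that every estimator satisfies

$$\mathbb E_P\|\tilde f-f_P\|+\mathbb E_{P'}\|\tilde f-f_{P'}\|\ge\|f_P-f_{P'}\|. \tag{A.16}$$

*Theorem 3.* Apply Lemma A.1 with $h=\ell^{q/(s+q)}$, so that $(\ell/h)^q=h^s$. By (A.15) and interpolation, $\|\phi\|_{C^s}\le C\zeta$. Thus $f+\phi\in\mathcal N_s$ for a small fixed $\zeta$. By (A.16), pairs L and J give the lower bounds $c\delta_n^{2s/(s+2)}$ and $c\eta_n^{s/(s+1)}$.

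For the remaining term, take no drift or jumps. Let $V$ be independent of $W$ and constant on successive stretches of $\lceil\tau\rceil$ days, with iid levels. Then Assumption A holds, and the observations are a randomization of $N\le2T/\tau$ independent draws from the volatility density.

Let $1/h=\lceil N^{1/(2s+1)}\rceil$. Add to $f$, with arbitrary signs, $1/h$ disjoint smooth bumps in $I$, each with integral zero, width proportional to $h$, and height $\zeta h^s$. For small $\zeta$, all these densities are in $\mathcal N_s$. Changing one sign moves the density by at least $c\zeta h^{s+1}$ in $L_1$. The corresponding Kullback–Leibler divergence of the $N$ draws is at most $CN\zeta^2h^{2s+1}\le C\zeta^2$. Assouad's lemma (Tsybakov 2009, section 2.7) gives the lower bound $ch^s\ge c(\tau/T)^{s/(2s+1)}$.

The largest of the three lower bounds is at least a constant multiple of $\rho_s$. $\square$

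*Theorem 4.* Use pair R if $H\le1-\beta/2$, and pair J otherwise. In either case $\ell\asymp n^{-\gamma}$ and $P'$ is elementary. Apply Lemma A.1 with $h=\ell/c_1$.

For part (a), take $\zeta=c_1$. Then $\|\phi\|\ge c$ and $\|\phi'\|\le Cn^\gamma$. To bound the risk of the path, use (A.7) and the inequality $\|K_h*g-g\|\le Ch\|g'\|$.

Under $P_n$, choose a bandwidth of order $n^{-\gamma/4}$. Since $\delta_n^2\le n^{-\gamma}$, $\eta_n\le n^{-\gamma}$, and $T\ge n^{1/4}$, every term is polynomially small.

The model $P_n'$ belongs to $\mathcal P(1/2,1,1)$. Choose a bandwidth of order $n^{-\gamma'}$ with $\gamma<\gamma'<1/4$. The risk is at most

$$C\big(n^{\gamma-\gamma'}+n^{(\gamma'-1/4)/2}+n^{2\gamma'-1/2}+n^{\gamma'-1/2}\log^2n\big),$$

which is also polynomially small.

For part (b), suppose that an estimator has both properties. Choose $s\in(0,1]$ so small that $\gamma s<a$ and $\gamma<1/(8s+4)$. Take $\zeta=c'\ell^s$ with $c'$ small. Then $f+\phi\in\mathcal N_s$ and $\|\phi\|\ge cn^{-\gamma s}$.

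Since $T\ge n^{1/4}$, we have $\rho_s(1/2,1,1)\le3n^{-s/(8s+4)}$. Both risks on the left of (A.16) are therefore $o(n^{-\gamma s})$, which is a contradiction. $\square$
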